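# Bounded User-Centric Clusters Approach Bayes-Optimal Activity Detection and Channel Estimation in Planar Poisson Cell-Free Networks with Long Gaussian Pilots

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cell-free massive MIMO, the Bayes-optimal receiver for joint activity detection and channel estimation uses all access points (APs), whereas a scalable receiver uses only the APs near each user. In this paper, we study the cost of this restriction. We consider planar networks with single-antenna APs, Rayleigh fading, bounded path loss with exponent above two, and a user density proportional to the pilot length $L$. For arbitrary pilots of bounded energy and AP locations of bounded density, clusters of radius $r$ come within $O((\delta r)^{-1/2})$ of the centralized error probability and mean square error, provided that the load is lowered by $\delta$. Our main result is that for Poisson AP locations and Gaussian pilots, the load need not be lowered. For every $\epsilon>0$, one radius is $\epsilon$-optimal at every load in a fixed range, for every network size and all large $L$. Moreover, as $L$ and the network grow, the centralized errors develop no jump in the load or the signal-to-noise ratio. Finally, we exhibit a lattice of APs, with small activity probability and large path loss exponent, on which both conclusions fail. The proofs do not use the replica method. The results concern optimal estimators regardless of complexity, and the radius obtained in the main result is very large.

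## I. Introduction

A network with massive connectivity serves many devices, few of which transmit at the same time. From non-orthogonal pilots, it must decide which users are active and estimate their channels. In cell-free massive MIMO, the evidence for these decisions is spread over many access points (APs). A basic design question is therefore how many of them have to cooperate.

Guo and Gursoy [1] study the two extremes. They analyze single measurement vector (SMV) based minimum mean square error (MMSE) estimation, in which each AP works alone, under replica symmetry, and then fuse the outputs. Multiple measurement vector (MMV) based estimation, which uses all APs jointly and is Bayes-optimal, is examined there numerically. MMV estimation is not scalable, since the data used for one user grow with the network.

The usual remedy is a user-centric cluster of nearby APs. Such clusters are found numerically to lose little with linear processing [2], and they are used for activity detection in [3]. Approximate message passing is analyzed for a co-located array in [4] and for cell-free networks in [5]. Scaling laws for covariance based detection are obtained in [6], [7]. To our knowledge, none of these works bounds the gap between a fixed cluster and the centralized Bayes-optimal receiver uniformly in the network size.

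However, such a bound faces an obstacle. With long Gaussian pilots, the MMSE of sparse estimation can jump as the load varies. This follows from the rigorous replica formulas for one measurement vector [8], [9], and it is predicted for the MMV problem in [10]. (In [1], uniqueness of the fixed point is inferred from monotonicity of the mean square error, which does not suffice.) Near a jump, a little information from a neighbor changes the performance of an AP substantially. The effect may then pass from AP to AP, so decay of the path loss does not settle the question.

Two lines of work are closest to ours. El Alaoui and Montanari [11] prove that local estimators are asymptotically optimal on amenable graphs, for finite alphabets and almost every amount of erasure side information. In statistical physics, Imry and Ma [12] and Aizenman and Wehr [13] show that disorder removes first-order transitions in two dimensions, and quantitative versions appear in [14], [15]. These results keep the local interaction fixed. Here, each AP interacts with order $L$ users, and the bounds must survive the limit $L\to\infty$ that creates the jump.

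Our contributions, for the model of Section II, are the following.

- For arbitrary pilots and locations, we bound the information lost by clustering, averaged over the load, by a sum of *squared* large-scale fading coefficients (Property 1). For bounded pilot energy and AP density, radius-$r$ clusters at load $t$ are within $C/\sqrt{\delta r}$ of the centralized receiver at load $t+\delta$ (Property 2).

- For Poisson APs and long Gaussian pilots, we prove our main result (Property 6). A radius independent of the numbers of users, pilots and APs is $\epsilon$-optimal at *every* load in a fixed range, for both detection and channel estimation. In large networks, the centralized errors have no jump in the load or the noise level.

- To this end, we establish two inequalities for Gaussian pilots. One more AP is nearly as useful for detection as any side information about which it learns little (Property 4). Side information that barely improves the activity posteriors barely improves the channel estimates (Property 5).

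- We give an example with APs on a lattice in which the error probability jumps and no fixed radius suffices (Property 7). Hence the randomness of the noise, fading and pilots cannot replace that of the AP locations.

Section II describes the system model, and Section III collects known facts. Arbitrary pilots are treated in Section IV, Poisson networks in Section V, and the lattice in Section VI. Section VII concludes the paper.

## II. System Model

The network occupies a region $\mathcal D$ of area $|\mathcal D|$. It is either a disc of radius $R$, or an $R\times R$ square with wrapped-around edges and integer $R$. There are $N$ users at fixed positions $u_i$. The single-antenna APs form a finite set $\omega\subset\mathcal D$, and we identify an AP with its position. The large-scale fading from user $i$ to a point $v$ is
$$\beta_{iv}=\beta(|u_i-v|),\qquad \beta(d)=\min\{1,(d_0/d)^\alpha\},\qquad \alpha>2 .$$
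This is the law used in [1], with a constant absorbed into the noise variance.

To vary the load, we let each user belong to a known set $\mathcal S$ of registered users independently with probability $t$. We call $t$ the *load*. User $i$ has a pilot $\boldsymbol\phi_i\in\mathbb C^L$, which is the $i$th column of $\boldsymbol\Phi$. AP $j$ receives
$$\mathbf y_j=\sum_{i\in\mathcal S}\theta_{ij}\boldsymbol\phi_i+\mathbf n_j,\qquad \theta_{ij}=a_i\beta_{ij}^{1/2}h_{ij}. \tag{1}$$
Here $a_i\sim\mathrm{Bernoulli}(\lambda)$ with $0<\lambda<1$, $h_{ij}\sim\mathcal{CN}(0,1)$, and $\mathbf n_j\sim\mathcal{CN}(0,\sigma^2\mathbf I)$ with $\sigma>0$. These variables, $\mathcal S$, $\boldsymbol\Phi$ and $\omega$ are mutually independent. *Gaussian pilots* are i.i.d. $\mathcal{CN}(0,\mathbf I/L)$. *Poisson APs* form a Poisson process of unit intensity on $\mathcal D$. We write $\boldsymbol\theta_i=(\theta_{ij})_{j\in\omega}$ and $\mathbf y_{\mathcal T}=(\mathbf y_j)_{j\in\mathcal T}$.

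Throughout, we fix $\gamma\ge4$. We assume that each unit square of the integer grid contains at most $\gamma L$ users, and that $N\ge L|\mathcal D|/\gamma$. Constants $C$ depend only on $\alpha,d_0,\lambda,\gamma,\sigma^2$, and are uniform for $\sigma^2$ in a compact subset of $(0,\infty)$. In particular,
$$\sum_i\beta_{iv}\le CL\quad\text{for every } v. \tag{2}$$

The *radius-$r$ receiver* of user $i$ observes $\mathbf y_j$ for $|j-u_i|\le r$. Given $i\in\mathcal S$, consider its least error probability for $a_i$ and its MMSE for $\boldsymbol\theta_i$. Their averages over $i$ and all randomness are $P_r(t,\sigma^2)$ and $\mathit{MSE}_r(t,\sigma^2)$. We write $\mathcal E_r$ for either one, and omit $\sigma^2$ when it is fixed.

The case $r=\infty$ is the centralized MMV receiver. The errors of each user are nonincreasing in $r$. They are nondecreasing in $t$ and $\sigma^2$, since a receiver can simulate further users and noise.

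**Remark 1:** All receivers know the positions, $\boldsymbol\Phi$ and $\mathcal S$. Accordingly, all entropies, informations and posteriors below are conditional on these data. They are averaged over $\boldsymbol\Phi$ and $\mathcal S$ unless these are declared fixed. Logarithms are natural.

## III. Preliminaries

### A. Estimation in Gaussian Noise

We use the identity
$$\mathrm{mmse}(X|U)-\mathrm{mmse}(X|U,V)=E\|E[X|U,V]-E[X|U]\|^2. \tag{3}$$
A bit with posterior probability $p$ has least error probability $E\min(p,1-p)$, which lies between its MMSE and twice its MMSE. The function $\min(p,1-p)$ is 1-Lipschitz.

Let $\mathbf z\sim\mathcal{CN}(0,\mathbf I)$ be independent of $(\mathbf x,U)$, with $E\|\mathbf x\|^2<\infty$. Then [16]
$$\frac{d}{d\tau}I(\mathbf x;\sqrt\tau\mathbf x+\mathbf z\,|\,U)=\mathrm{mmse}(\mathbf x\,|\,\sqrt\tau\mathbf x+\mathbf z,U). \tag{4}$$
In the real case, the right side has a factor $1/2$. With $D(\cdot\|\cdot)$ denoting relative entropy, we also have
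$$\max\{I(\mathbf x;\mathbf x+\sigma\mathbf z),\ D(P_{\mathbf x+\sigma\mathbf z}\|P_{\sigma\mathbf z})\}\le E\|\mathbf x\|^2/\sigma^2. \tag{5}$$
This remains true if an independent term is added to $\sigma\mathbf z$. For two laws $P,P^\circ$, a function $f$ and an event $F$, the variational formula for relative entropy [17] gives
$$E_Pf\le D(P\|P^\circ)+\log E_{P^\circ}e^f,\qquad P(F)\log\frac1{P^\circ(F)}\le D(P\|P^\circ)+\log2. \tag{6}$$

### B. Poisson AP Locations

Write $\omega+v=\omega\cup\{v\}$. Let $P_s$ be the Poisson law with intensity $1+s$ on a set $B$ and intensity one elsewhere. If $f$ has bounded increments, then [18, Chs. 4 and 19]
$$\frac d{ds}E_sf=\int_BE_s[f(\omega+v)-f(\omega)]\,dv,\qquad E_0\Big(\frac{dP_s}{dP_0}\Big)^2=e^{s^2|B|}. \tag{7}$$
For $0\le f\le1$, the Mecke formula gives
$$\frac1{|B|}\int_BE f(\omega+v)\,dv=E\Big[f(\omega)\frac{|\omega\cap B|}{|B|}\Big]\ge Ef-|B|^{-1/2}. \tag{8}$$

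## IV. User-Centric MMSE Estimation With Arbitrary Pilots

In this section, we integrate information over the load. This follows the area theorem argument of [11]. The additional point is that the first-order effect of interference cancels, because fading is independent across APs.

Partition the APs into clusters, some of which may be empty, and assign user $i$ to a cluster $c(i)$. Given $i\in\mathcal S$, the information lost by clustering is
$$\iota_i(t)=I\big(a_i,(\theta_{ij})_{j\in c(i)};\ \mathbf y_\omega\,\big|\,\mathbf y_{c(i)}\big).$$

**Property 1** *[Information Lost by Clustering]:* For any fixed $\boldsymbol\Phi$, $\omega$ and clustering,
$$\int_0^1\sum_i\iota_i(t)\,dt\le\frac{\lambda}{2\sigma^4}\sum_i\|\boldsymbol\phi_i\|^4\sum_{j\notin c(i)}\beta_{ij}^2. \tag{9}$$

*Proof:* For fixed $\mathcal S$, let $f(\mathcal S)=\sum_ch(\mathbf y_c)-h(\mathbf y_\omega)$. Then $f\ge0$ and $f(\emptyset)=0$. Fix $i\in\mathcal S$, and put $X=(a_i,\boldsymbol\theta_i)$ and $X_c=(\theta_{ij})_{j\in c}$. Conditioning on $X$ removes user $i$, so
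$$f(\mathcal S)-f(\mathcal S\setminus i)=\sum_cI(X;\mathbf y_c)-I(X;\mathbf y_\omega).$$
We have $I(X;\mathbf y_c)=I(a_i;\mathbf y_c)+I(X_c;\mathbf y_c|a_i)$. Since the $X_c$ are independent given $a_i$,
$$I(X;\mathbf y_\omega)\ge I(a_i,X_{c(i)};\mathbf y_\omega)+\sum_{c\ne c(i)}I(X_c;\mathbf y_c|a_i).$$
Therefore,
$$f(\mathcal S)-f(\mathcal S\setminus i)\le-I(a_i,X_{c(i)};\mathbf y_\omega|\mathbf y_{c(i)})+\sum_{c\ne c(i)}I(a_i;\mathbf y_c).$$

To bound the last sum, reveal the other users' signals and compare with the law under $a_i=0$. With $s_j=\beta_{ij}\|\boldsymbol\phi_i\|^2/\sigma^2$, this gives
$$I(a_i;\mathbf y_c)\le\lambda\sum_{j\in c}[s_j-\log(1+s_j)]\le\frac\lambda2\sum_{j\in c}s_j^2.$$
Finally, $\frac d{dt}Ef(\mathcal S)=\sum_iE[f(\mathcal S\cup i)-f(\mathcal S\setminus i)]$, and the integral of this derivative over $[0,1]$ is nonnegative. ∎

**Property 2** *[User-Centric Processing With a Load Margin]:* Suppose that $E\|\boldsymbol\phi_i\|^4\le\gamma$ for all $i$, and that the number of APs in each unit square has second moment at most $\gamma$. Deterministic pilots and APs are allowed. Then, for $r\ge1$ and $0\le t<t+\delta\le1$,
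$$\int_0^1[\mathcal E_r(t')-\mathcal E_\infty(t')]^2dt'\le\frac Cr,\qquad \mathcal E_r(t)\le\mathcal E_\infty(t+\delta)+\frac{C}{\sqrt{\delta r}}. \tag{10}$$

*Proof:* Cluster users and APs by a uniformly shifted square grid with side in $[r/4,r/2]$. In the wrapped-around case, we may assume $r\le R$ and choose a side dividing $R$. Each $c(i)$ lies within distance $r$ of $u_i$. Points at distance $d$ are separated with probability at most $6d/r$, so
$$E\sum_{j\notin c(i)}\beta_{ij}^2\le C/r.$$
Let $\bar\iota(t)$ be the average of $\iota_i(t)$ over $i$ and all randomness. By (9), $\int_0^1\bar\iota\,dt\le C/r$. Pinsker's inequality gives $P_r-P_\infty\le\sqrt{\bar\iota/2}$.

For the channels, let $p$ and $q$ be the posteriors of $X_{c(i)}$ given $\mathbf y_\omega$ and $\mathbf y_{c(i)}$. Put $H^2=\int(\sqrt p-\sqrt q)^2\le\min\{2,D(p\|q)\}$. The squared distance between their means is at most $2H^2\int\|x\|^2(p+q)$. Since $E\|\boldsymbol\theta_i\|^4\le C$, the Cauchy–Schwarz inequality bounds its average by $C\sqrt{\bar\iota}$.

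For $j\notin c(i)$, the loss is at most $E|E[\theta_{ij}|\mathbf y_\omega]|^2$. Revealing $a_i$ and the other users' signals bounds this by $\beta_{ij}^2E\|\boldsymbol\phi_i\|^2/\sigma^2$. Hence $\mathit{MSE}_r-\mathit{MSE}_\infty\le C\sqrt{\bar\iota}+C/r$.

This proves the first inequality. Some load in $[t,t+\delta]$ then has a gap at most $C/\sqrt{\delta r}$, and monotonicity gives the second. ∎

## V. User-Centric MMSE Estimation With Poisson AP Locations

Property 2 leaves a set of exceptional loads. In this section, we remove it for Poisson APs and Gaussian pilots.

We compare the network with a slightly easier one. Let $0\le\delta\le1/2$, and form $\mathcal S'$ by deleting each user of $\mathcal S$ independently with probability $\delta$. Split $\mathbf n_j$ into independent Gaussian parts, of which $\mathbf n'_j$ has variance $(1-\delta)\sigma^2$. Define
$$\mathbf y_j'=\sum_{i\in\mathcal S'}\theta_{ij}\boldsymbol\phi_i+\mathbf n_j',\qquad \mathbf w_j=\mathbf y_j-\mathbf y_j'.$$
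We treat $\mathcal S'$ like $\mathcal S$ in Remark 1. Given the known data, $\mathbf w$ is independent of the pair formed by $\mathbf y'$ and $(a_i,\boldsymbol\theta_i)_{i\in\mathcal S'}$. Thus, for users in $\mathcal S'$, observing $\mathbf y_\omega$ in addition to $\mathbf y'_\omega$ does not help.

For $v\notin\omega$, we write $\mathbf y_v,\mathbf y'_v$ for the signals of a further AP at $v$, with fresh fading and noise.

### A. Information Received by One More AP

For a square $\Lambda\subset\mathcal D$ with integer corners and side $\ell$, let $\mathbf a_{\Lambda^c}$ denote the activities outside $\Lambda$. For $v\in\Lambda$, define
$$J_\Lambda(\omega)=\tfrac1L\big[h(\mathbf y_{\omega\cap\Lambda})-h(\mathbf y'_{\omega\cap\Lambda}|\mathbf y'_{\omega\setminus\Lambda},\mathbf a_{\Lambda^c})\big],$$
$$g_\Lambda(v,\omega)=\tfrac1L\big[h(\mathbf y_v|\mathbf y_{\omega\cap\Lambda})-h(\mathbf y'_v|\mathbf y'_\omega,\mathbf a_{\Lambda^c})\big].$$
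The chain rule gives $g_\Lambda(v,\omega)=J_\Lambda(\omega+v)-J_\Lambda(\omega)$. Conditioning reduces entropy, so $g_\Lambda$ decreases when $\Lambda$ grows and increases when APs are added outside $\Lambda$. Moreover,
$$\tfrac1LI(\mathbf y_v;\mathbf y'_\omega|\mathbf y_{\omega\cap\Lambda})\le g_\Lambda(v,\omega)\le C. \tag{11}$$
The upper bound follows from $E\|\mathbf y_v\|^2\le CL$ and the entropy of $\mathbf n'_v$. The lower bound follows from
$$h(\mathbf y'_v|\mathbf y'_\omega)=h(\mathbf y_v|\mathbf y'_\omega,\mathbf w_{\omega+v})\le h(\mathbf y_v|\mathbf y'_\omega,\mathbf y_{\omega\cap\Lambda}).$$
In particular, $J_\Lambda\ge0$.

Next, we bound $J_\Lambda$ from above. Using subscripts for the two sides of the boundary of $\Lambda$,
$$LJ_\Lambda\le I(\mathbf w_{\rm in};\mathbf y_{\rm in})+I(\mathbf a_{\rm in},\mathbf y'_{\rm in};\mathbf a_{\rm out},\mathbf y'_{\rm out}).$$
By (2) and (5), the first term is at most $C\delta L|\omega\cap\Lambda|$.

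Given $\mathbf a$, the $\mathbf y'_j$ are independent Gaussian vectors with covariances $\boldsymbol\Sigma_j\succeq\sigma^2\mathbf I/2$. Form $\bar{\boldsymbol\Sigma}_j$ by replacing with $\lambda$ every activity on the side opposite to $j$. Under these covariances, the two sides are independent. Hence the second term is at most
$$\sum_jE\,D\big(\mathcal{CN}(0,\boldsymbol\Sigma_j)\|\mathcal{CN}(0,\bar{\boldsymbol\Sigma}_j)\big)\le C\sum_jE\|\boldsymbol\Sigma_j-\bar{\boldsymbol\Sigma}_j\|_F^2\le C\sum_{i,j\text{ on opposite sides}}\beta_{ij}^2.$$
The first step is Taylor's formula for $\log\det$, and the second uses independence of the activities.

At most $C\ell|z|$ pairs of unit squares on opposite sides have displacement $z$, and $\sum_{z\in\mathbb Z^2\setminus0}|z|^{1-2\alpha}<\infty$. Consequently, with $B=\Lambda$ in (7),
$$E_sJ_\Lambda\le C(\ell+\delta\ell^2),\qquad 0\le s\le1. \tag{12}$$

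The number of APs in $\Lambda$ fluctuates by order $\ell$, which is also the order of (12) for small $\delta$. We exploit this by the method of [13], selecting a scale as in [14], [15].

**Property 3** *[A Further AP Learns Little About the Rest of the Network]:* Let $Q\ge2$ be an integer, $k_*=\lceil Q^2e^{Q^2}\rceil$, $\ell_*=Q^{2k_*}$ and $\delta\le1/\ell_*$. For Poisson APs and Gaussian pilots, every square $\Lambda_*\subset\mathcal D$ with integer corners and side $\ell_*$ satisfies
$$\frac1{\ell_*^2}\int_{\Lambda_*}E\,I(\mathbf y_v;\mathbf y'_\omega|\mathbf y_{\omega\cap\Lambda_*})\,dv\le\frac{CL}Q.$$

*Proof:* Divide $\Lambda_*$ into nested squares, of side $Q^{2k}$ at level $k$. Let $G_k$ be the mean of $g_\Lambda(v,\omega)$, where $v$ is uniform in $\Lambda_*$ and $\Lambda$ is its level-$k$ square. Then $C\ge G_0\ge\dots\ge G_{k_*}\ge0$. Choose $k<k_*$ with $G_k-G_{k+1}\le C/k_*$.

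Fix a square $\Lambda$ of level $k+1$ and side $\ell$. Let $X(\omega)$ be the average of $g_\Lambda(v,\omega)$ over $v\in\Lambda$. Let $X^+(\omega)$ be the corresponding average in which each $v$ uses its level-$k$ square. Then $0\le X\le X^+\le C$.

By (7) and (12), $\ell^2\int_0^{Q/\ell}E_sX\,ds\le C\ell$. Thus some $s\le Q/\ell$ has
$$E_sX\le C/Q.$$
For this $s$, (7) and the Cauchy–Schwarz inequality give
$$E_s[X^+-X]\le Ce^{Q^2/2}\sqrt{E_0[X^+-X]}.$$

Now consider a level-$k$ square $\Lambda'\subset\Lambda$. Raising the intensity outside $\Lambda'$ can only increase the mean of $g_{\Lambda'}$. Raising it inside changes the law by at most $1/Q$ in total variation, by (7) and $s^2|\Lambda'|\le Q^{-2}$. Hence
$$E_0X^+\le E_sX^++C/Q.$$
Combining the three bounds and averaging over $\Lambda$ gives $G_k\le C/Q+Ce^{Q^2/2}k_*^{-1/2}\le C/Q$. The claim follows from $G_{k_*}\le G_k$ and (11). ∎

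### B. Activity Detection With One More AP

Property 3 does not yet bound an error, because near a jump $o(L)$ nats can change order $L$ decisions. We now show that one more AP nearly achieves any such improvement by itself.

**Property 4** *[One More AP Replaces Side Information]:* Let the pilots be Gaussian, and fix $\mathcal S$ and $v$. Suppose that the fading and noise at $v$ are independent of $(U,V,\mathbf a,\boldsymbol\Phi)$. Put $I_v=I(\mathbf y_v;V|U)$. For any weights $0\le\mu_i\le\beta_{iv}^2$,
$$\sum_{i\in\mathcal S}\mu_i\big[\mathrm{mmse}(a_i|U,\mathbf y_v)-\mathrm{mmse}(a_i|U,V)\big]\le CL\big[(I_v/L)^{1/3}+L^{-1/4}\big]. \tag{13}$$

*Proof:* All sums over users run over $\mathcal S$. Put $b_i=\beta_{iv}/\sigma^2$ and
$$\mathbf G=\mathbf G(\mathbf a)=\sum_ia_ib_i\boldsymbol\phi_i\boldsymbol\phi_i^H,\qquad \kappa=\max\{1,\|\mathbf G(\mathbf 1)\|\}.$$
Chevet's inequality [19] gives $E\|\mathbf G(\mathbf 1)\|^{1/2}\le C(\max_ib_i+\sum_ib_i/L)^{1/2}$. Together with (2) and Gaussian concentration, this yields $E\kappa^4\le C$.

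Write $\mathbf y_v/\sigma=\mathbf x+\mathbf z$, where $\mathbf x\sim\mathcal{CN}(0,\mathbf G)$ given $\mathbf a$. For $0<\tau\le1$, define $\mathbf y=\sqrt\tau\mathbf x+\mathbf z$ and
$$c_i=E[a_i|\mathbf y,U,V]-E[a_i|\mathbf y,U],\qquad \boldsymbol\Delta=\sum_ib_ic_i\boldsymbol\phi_i\boldsymbol\phi_i^H,$$
$$\vartheta(\tau)=\mathrm{mmse}(\mathbf x|\mathbf y,U)-\mathrm{mmse}(\mathbf x|\mathbf y,U,V).$$
By (4), $\int_0^1\vartheta\,d\tau=I_v$. Since $\mathbf y$ is a degraded version of $\mathbf y_v$, (3) bounds the left side of (13) by $\sigma^4\sum_ib_i^2Ec_i^2$. We estimate this sum in three steps.

*Step 1.* We have $E[\mathbf x|\mathbf y,\mathbf a,U,V]=\sqrt\tau\,\mathbf G(\mathbf I+\tau\mathbf G)^{-1}\mathbf y$. Its difference from $\sqrt\tau\,\mathbf G\mathbf y$ has second moment at most $\tau^3LE\kappa^4$. The difference of two nested conditional expectations is a contraction in mean square. Hence, by (3),
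$$E\|\boldsymbol\Delta\mathbf y\|^2\le2\vartheta(\tau)/\tau+C\tau^2L. \tag{14}$$

*Step 2.* The matrix $\boldsymbol\Delta$ depends on $\mathbf y$, and we control this dependence by information. Fix $\boldsymbol\Phi$. Let $Z$ be $U$ or $(U,V)$, and let $\tilde{\mathbf a}$ be a conditionally independent copy of $\mathbf a$ given $(\mathbf y,Z)$. We have
$$E\,D(P_{\mathbf y|\mathbf a}\|P_{\mathbf z})\le\tau^2L\kappa^2/2.$$
The same bound holds for $I(\mathbf y;\tilde{\mathbf a}|\mathbf a,Z)\le I(\mathbf y;\tilde{\mathbf a}|Z)=I(\mathbf y;\mathbf a|Z)$. Adding the two gives
$$E\,D(P_{\mathbf y|\mathbf a,\tilde{\mathbf a},Z}\|P_{\mathbf z})\le\tau^2L\kappa^2.$$

Let $\mathbf A$ be the Hermitian part of $\mathbf G(\mathbf a)\mathbf G(\tilde{\mathbf a})$. For $|s|\le1/(2\kappa^2)$, we have $\log E_{\mathbf z}\exp[s(\mathbf z^H\mathbf A\mathbf z-\mathrm{tr}\mathbf A)]\le s^2L\kappa^4$. Applying (6) with $s=\pm\tau/(2\kappa^2)$ gives
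$$|E[\mathbf y^H\mathbf A\mathbf y]-E\,\mathrm{tr}\mathbf A|\le3\tau L\kappa^4.$$
These two expectations equal $E\|E[\mathbf G|\mathbf y,Z]\mathbf y\|^2$ and $E\|E[\mathbf G|\mathbf y,Z]\|_F^2$. Subtract the two choices of $Z$, use orthogonality, and average over $\boldsymbol\Phi$. We obtain
$$E\|\boldsymbol\Delta\|_F^2\le E\|\boldsymbol\Delta\mathbf y\|^2+C\tau L. \tag{15}$$

*Step 3.* As in covariance based detection [6], we use the near orthogonality of the centered matrices $\boldsymbol\Psi_i=\boldsymbol\phi_i\boldsymbol\phi_i^H-\|\boldsymbol\phi_i\|^2\mathbf I/L$. They are independent, with mean zero. Their covariance is $L^{-2}$ times the identity on traceless Hermitian matrices. Also, $E|\|\boldsymbol\Psi_i\|_F^2-1|\le CL^{-1/2}$, and $E|\mathrm{tr}\boldsymbol\Psi_i\boldsymbol\Psi_k|^4\le CL^{-4}$ for $i\ne k$.

Let $\mathbf W$ have zero diagonal and off-diagonal entries $\sqrt{b_ib_k}\,\mathrm{tr}\boldsymbol\Psi_i\boldsymbol\Psi_k$. In $E\,\mathrm{tr}\mathbf W^4$, terms with four distinct indices contribute at most $(\sum_i b_i)^4(L^2-1)L^{-8}$. The other terms contribute at most $C(\sum_i b_i^2)(\sum_i b_i)^2L^{-4}$. Thus $E\|\mathbf W\|\le CL^{-1/4}$.

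Projecting $\boldsymbol\Delta$ onto traceless matrices and using $|c_i|\le1$, we get
$$E\|\boldsymbol\Delta\|_F^2\ge E\Big[\sum_ib_i^2c_i^2\|\boldsymbol\Psi_i\|_F^2-\|\mathbf W\|\sum_ib_i\Big]\ge\sum_ib_i^2Ec_i^2-CL^{3/4}. \tag{16}$$

By (14)–(16), the left side of (13) is at most $C(\vartheta(\tau)/\tau+\tau L+L^{3/4})$. Averaging over $[\tau_0/2,\tau_0]$ gives $C(I_v/\tau_0^2+\tau_0L+L^{3/4})$. Optimizing $\tau_0\in(0,1]$ proves (13) when $I_v\le L$. Otherwise, (13) follows from (2). ∎

### C. From Activity Detection to Channel Estimation

The channel estimate is approximately a derivative of the log posterior probability of inactivity with respect to the user's own pilot. This lets us transfer bounds from activities to channels.

**Property 5** *[Activity Posteriors Control Channel Estimates]:* Let the pilots be Gaussian. Fix $j\in\mathcal T\subset\omega$ and a user $i$ with $\sum_{l\in\omega}\beta_{il}\le B$, and condition on $i\in\mathcal S'$. Put $x=\mathrm{mmse}(a_i|\mathbf y_{\mathcal T})-\mathrm{mmse}(a_i|\mathbf y'_\omega)$. For every $H\ge1$,
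$$\mathrm{mmse}(\theta_{ij}|\mathbf y_{\mathcal T})-\mathrm{mmse}(\theta_{ij}|\mathbf y'_\omega)\le C_B\big[e^{2H}(\sqrt x+L^{-1})+H^{-1/2}\big], \tag{17}$$
where $C_B$ may also depend on $B$.

*Proof:* Receiver 1 observes $\mathbf y_{\mathcal T}$. Receiver 2 observes $(\mathbf y'_\omega,\mathbf w_\omega)$, which determines $\mathbf y_{\mathcal T}$. Their noise variances are $\sigma_1^2=\sigma^2$ and $\sigma_2^2=(1-\delta)\sigma^2$. Let $\langle\cdot\rangle_k$ be the posterior mean of receiver $k$, and put
$$q_k=\langle1-a_i\rangle_k,\qquad \hat\theta_k=\langle\theta_{ij}\rangle_k,\qquad \psi=q_1-q_2.$$
By (3), $E\psi^2=x$, and the left side of (17) is $E|\hat\theta_1-\hat\theta_2|^2$.

Fix $\varsigma\in\{1,\sqrt{-1}\}$. Let $\partial$ be the real derivative that moves $\boldsymbol\phi_i$ in the direction $\varsigma\mathbf y_j/L$, with all received signals held fixed. Up to a constant, the log-likelihood of receiver $k$ is $-\sum_l\|\mathbf z_l\|^2/\sigma_k^2$. Here $l$ ranges over its APs, and $\mathbf z_l$ is the residual of $\mathbf y_l$ or $\mathbf y'_l$. Its first two derivatives are
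$$\xi_k=\frac{2}{L\sigma_k^2}\mathrm{Re}\sum_l\varsigma\theta_{il}\mathbf z_l^H\mathbf y_j,\qquad \partial\xi_k=-\frac{2\|\mathbf y_j\|^2}{L^2\sigma_k^2}\sum_l|\theta_{il}|^2.$$
Both vanish when $a_i=0$. Therefore,
$$\partial q_k=-q_k\langle\xi_k\rangle_k,\qquad \partial^2q_k=q_k\big(2\langle\xi_k\rangle_k^2-\langle\xi_k^2+\partial\xi_k\rangle_k\big). \tag{18}$$

By the tower property, expected posterior moments can be computed at the true signal, where $\mathbf z_l$ is the noise. There,
$$\sum_l\theta_{il}\mathbf z_l^H\mathbf y_j=\theta_{ij}\|\mathbf z_j\|^2+\theta_{ij}\mathbf z_j^H(\mathbf y_j-\mathbf z_j)+\sum_{l\ne j}\theta_{il}\mathbf z_l^H\mathbf y_j.$$
Each of the last two terms is conditionally centered Gaussian. Every fixed moment of $\|\boldsymbol\theta_i\|^2$ and $\|\mathbf y_j\|^2/L$ is bounded, by the hypothesis and (2). It follows that
$$E|\xi_k-2\mathrm{Re}(\varsigma\theta_{ij})|^4\le C_BL^{-2},\qquad E\xi_k^4+E(\partial\xi_k)^2\le C_B. \tag{19}$$

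Given the other data of receiver 2, $\boldsymbol\phi_i$ has a smooth positive density. Its logarithmic derivative is $s=-2\mathrm{Re}(\varsigma\boldsymbol\phi_i^H\mathbf y_j)+\langle\xi_2\rangle_2$. Since $\mathbf y_j-\theta_{ij}\boldsymbol\phi_i$ is independent of $\boldsymbol\phi_i$, we have $Es^4\le C_B$. These moment bounds justify integration by parts, which gives
$$E(\partial\psi)^2=-E[\psi(\partial^2\psi+s\,\partial\psi)]\le C_B\sqrt x.$$
Using (18), (19) and both values of $\varsigma$, we obtain $E|q_1\hat\theta_1-q_2\hat\theta_2|^2\le C_B(\sqrt x+L^{-1})$. Also, $E|\psi\hat\theta_1|^2\le C\sqrt x$. Hence
$$E\big[q_2^2|\hat\theta_1-\hat\theta_2|^2\big]\le C_B(\sqrt x+L^{-1}).$$

This handles the event $q_2\ge e^{-H}$. By Bayes' rule and (5),
$$E\log\frac1{q_2}=\log\frac1{1-\lambda}+D(P_{\mathbf y'_\omega}\|P_{\mathbf y'_\omega|a_i=0})\le C_B.$$
The complementary event therefore has probability at most $C_B/H$. It contributes at most $C_BH^{-1/2}$ by the Cauchy–Schwarz inequality. ∎

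### D. Near-Optimality at Every Load

We can now state the main result.

**Property 6** *[Uniform Near-Optimality of User-Centric Processing]:* Let the APs be Poisson and the pilots Gaussian. For every $\epsilon>0$, there is an $m$, depending only on $\epsilon,\alpha,d_0,\lambda,\gamma,\sigma^2$, such that the following holds. If $r,R,L\ge m$ and $0\le\delta\le1/m$, then
$$\mathcal E_r(t,\sigma^2)\le\mathcal E_\infty\big((1-\delta)t,(1-\delta)\sigma^2\big)+\epsilon\qquad\text{for all }t\in[1/\gamma,1]. \tag{20}$$
In particular, for these loads and all $L\ge m$:

1. $\mathcal E_{2m}(t)\le\mathcal E_\infty(t)+\epsilon$ for every network size $R$.
2. If $R\ge m$, lowering the load and the noise variance by fractions at most $1/m$ changes $\mathcal E_\infty$ by at most $\epsilon$.

For the error probability and large $m$, (20) holds with $\epsilon=C(\log\log m)^{-1/(24\alpha)}$.

*Proof:* For large $m$, let $Q$ be the largest integer for which $\ell_*^2\le m$ in Property 3. Then $Q\ge\sqrt{\log\log m}/C$ and $L^{-1/4}\le1/Q$. Disjoint squares of side $\ell_*$ inside $\mathcal D$ cover all users except a fraction $C\ell_*/R\le C/Q$. Each remaining user has mean error at most $C$.

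Fix one such square $\Lambda$. For a user $i$ in it, and given $i\in\mathcal S'$, put
$$e_i(\omega)=\mathrm{mmse}(a_i|\mathbf y_{\omega\cap\Lambda}),\qquad e_i'(\omega)=\mathrm{mmse}(a_i|\mathbf y'_\omega).$$
Let $\rho=Q^{1/(6\alpha-3)}$. Call $i$ *interior* if the disc $B_i$ of radius $\rho$ around $u_i$ lies in $\Lambda$.

For fixed $\omega,\mathcal S,\mathcal S'$ and $v\in\Lambda$, apply Property 4 with $U=\mathbf y_{\omega\cap\Lambda}$ and $V=\mathbf y'_\omega$. Take $\mu_i=\beta(\rho)^2$ for interior users $i\in\mathcal S'$ with $v\in B_i$, and $\mu_i=0$ otherwise. Integrate over $v$ and average over $\omega,\mathcal S,\mathcal S'$. Since $P(i\in\mathcal S')=(1-\delta)t\ge1/(2\gamma)$, Property 3 and Jensen's inequality yield
$$\sum_{i\text{ interior}}\Big[\frac1{|B_i|}\int_{B_i}Ee_i(\omega+v)\,dv-Ee_i'(\omega)\Big]\le CL\ell_*^2\rho^{2\alpha-2}Q^{-1/3}=\frac{CL\ell_*^2}\rho.$$

By (8), omitting the extra AP costs at most $1/\rho$ per user. At most $CL\ell_*\rho\le CL\ell_*^2/\rho$ users of $\Lambda$ are not interior. Summing over the squares, we conclude that
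$$\frac1N\sum_{i\text{ covered}}E[e_i-e_i']\le\frac C\rho. \tag{21}$$
The radius-$r$ receiver of a covered user sees all APs of its square. By (3), the gap in error probability is at most $C\rho^{-1/2}$. This gives (20) for $P_r$, with the stated rate.

For the mean square error, fix $\rho_1,B,H\ge1$. The gap for the entry $\theta_{ij}$ is at most $\beta_{ij}$. We divide the entries into three groups.

- Entries with $|j-u_i|>\rho_1$, or with $j$ outside the square of $i$, contribute at most $C(\rho_1^{2-\alpha}+\rho_1/\ell_*)$ on average.
- Configurations with $\sum_j\beta_{ij}>B$ contribute at most $C/B$, because this sum has bounded second moment.
- At most $B/\beta(\rho_1)$ entries per user remain. By (17) and (21), they contribute at most $\frac{BC_B}{\beta(\rho_1)}[e^{2H}(\rho^{-1/2}+L^{-1})+H^{-1/2}]$.

Choosing first $\rho_1$ and $B$, then $H$, and then $m$ large proves (20) for $\mathit{MSE}_r$.

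Statement 1 is the case $\delta=0$ when $R\ge m$. When $R<m$, the cluster contains all APs. Statement 2 follows from the case $r=\infty$ and monotonicity. ∎

**Remark 2:** The radius given by this proof is far too large for design purposes. Its role is to show that no load in the given range needs a radius growing with $N$, $L$ or $|\omega|$. With a load margin, the much smaller radius in (10) applies.

## VI. Activity Detection With Lattice AP Locations

In this section, we show that Property 6 can fail if only the AP locations are changed. Let $\mathcal D$ be the wrapped-around square, with an AP at every integer point and Gaussian pilots. Set
$$d_0=\tfrac14,\qquad\sigma^2=\lambda^2,\qquad\nu=\frac{64}{5\pi\lambda},\qquad\gamma=4\nu.$$
Place the same regular array of $\lceil\sqrt{\nu L}\rceil^2$ users in every unit square.

**Property 7** *[A Jump on the Lattice]:* There are $\lambda>0$ and $\alpha>2$ such that the following holds in this network. For every $r\ge1$ and $0<\delta\le10^{-3}$, and all sufficiently large $L$ and $R$, there are loads $t_1,t_2\in[1/2,1-\delta]$ with
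$$P_r(t_1)-P_\infty(t_1)\ge\frac\lambda{30},\qquad P_\infty(t_2+\delta)-P_\infty(t_2-2\delta)\ge\frac\lambda{30}.$$

*Proof:* Let $\mathcal N$ be the set of users within distance $1/4$ of the AP at $0$. For $t\in[1/4,1]$, put $K=\lambda t|\mathcal N|=(0.8t+o(1))L$. Fix $\lambda$ so that $\chi=\log(1/\lambda)$ is a sufficiently large absolute constant. Define the leakage
$$\zeta=\frac1{L\sigma^2}\Big[\sum_{i\notin\mathcal N}\beta_{i0}+\sum_{i\in\mathcal N}\sum_{j\ne0}\beta_{ij}\Big].$$
The first sum is at most $(\pi\nu/(8(\alpha-2))+o(1))L$. In the second, $\beta_{ij}\le(3|j|)^{-\alpha}$. We can thus fix $\alpha$ so that $\zeta\le0.003$ for all large $L$ and all $R$.

Let $\mathcal T$ be a set of APs containing $0$. Let $A$ be the set of active users in $\mathcal N\cap\mathcal S$, and let $\tilde A$ be a conditionally independent copy given $\mathbf y_{\mathcal T}$. Then
$$e_{\mathcal T}(t):=\frac1{\lambda|\mathcal N|}\sum_{i\in\mathcal N}\mathrm{mmse}(a_i|\mathbf y_{\mathcal T},i\in\mathcal S)=\frac{E|A\setminus\tilde A|}K.$$

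*Step 1: Comparison with an isolated AP.* Let $\mathbf x$ be $\mathbf y_0$ without the users outside $\mathcal N$. Let $P^\circ$ be the law of $(A,\tilde A,\mathbf x)$ when $\tilde A$ is drawn from the posterior given $\mathbf x$. Revealing the channels $\boldsymbol\theta_{\mathcal N^c}$ of the other users, and using conditional independence of the APs and (5), gives
$$I(A;\mathbf y_{\mathcal T}|\mathbf y_0)\le I(\boldsymbol\theta_{\mathcal N^c};\mathbf y_0|A)+I(A;\mathbf y_{\mathcal T\setminus0}|\boldsymbol\theta_{\mathcal N^c})\le\zeta L.$$
Similarly, $I(A;\mathbf y_{\mathcal T})\le I(A;\mathbf x)+\zeta L$. The pairs $(A,\mathbf y_0)$ and $(\tilde A,\mathbf y_0)$ have the same law, so the chain rule and (5) give
$$D(P_{A,\tilde A,\mathbf y_0}\|P^\circ)\le I(A;\tilde A|\mathbf y_0)+2D(P_{A,\mathbf y_0}\|P_{A,\mathbf x})\le3\zeta L. \tag{22}$$

*Step 2: Intermediate errors are unlikely.* We use a first-moment bound, in the spirit of the all-or-nothing phenomenon [20]. For a set $F$ of users, put $\boldsymbol\Gamma_F=\mathbf I+\boldsymbol\Phi_F\boldsymbol\Phi_F^H/\sigma^2$. The inverse Gram determinant of $b<L$ Gaussian pilots has mean $\prod_{l=1}^bL/(L-l)\le e^L$. Therefore,
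$$E[1/\det\boldsymbol\Gamma_F]\le e^L\lambda^{2\min(|F|,L-1)}. \tag{23}$$

Let $\mathcal G$ be the event that $|A|$ and $|\tilde A|$ are within $L^{2/3}$ of $K$, and that $\|\boldsymbol\phi_i\|^2\le2$ on $\mathcal N$. Its probability tends to one. On $\mathcal G$, Hadamard's inequality gives $\det\boldsymbol\Gamma_F\le(3/\lambda^2)^{|F|}$ for $F\subset\mathcal N$.

Let $p$ be the prior of $A$. Given $\boldsymbol\Phi$ and $\mathcal S$, the $P^\circ$-probability of a pair $(A,\tilde A)$ is at most $\sqrt{p(A)p(\tilde A)}$ times the Bhattacharyya coefficient of the two Gaussian laws. That coefficient is at most
$$2^L\sqrt{\det\boldsymbol\Gamma_A\det\boldsymbol\Gamma_{\tilde A}}\,/\det\boldsymbol\Gamma_{A\cup\tilde A}.$$
On $\mathcal G$, we have $p(\tilde A)=e^{o(L)}p(A)$. For each $A$, at most $(2e)^L\lambda^{-k-o(L)}$ admissible sets $\tilde A$ satisfy $|A\setminus\tilde A|=k$. Hence (23) gives
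$$P^\circ(\mathcal G,\ |A\setminus\tilde A|=k)\le\exp\{5L+\chi[k-2\min(k,L-K)]+o(L)\}.$$

Since $L-K\ge K/4-o(L)$, the bracket is at most $-0.01K$ for $0.01K\le k\le0.4K$. If $t\le1/2$, this holds for all admissible $k\ge0.01K$. For large $\chi$, each of these ranges has total probability at most $e^{-L}$. By (6) and (22), for large $L$,
$$P(0.01K\le|A\setminus\tilde A|\le0.4K)\le0.01,\qquad e_{\mathcal T}(t)\le0.03\ \text{ for }t\le\tfrac12. \tag{24}$$

In the other direction, (23) and the Gaussian entropy bound give $I(A;\mathbf x)\le2\chi(L-K)+2L$ for large $L$. For independent $A,\tilde A$, we have $Ee^{\chi|A\cap\tilde A|}\le e^L$. Thus (6) and data processing give
$$\chi E|A\cap\tilde A|\le I(A;\mathbf y_{\mathcal T})+L\le2\chi(L-K)+4L.$$
For $t\ge0.99$, we have $2(L-K)\le0.54K$. Hence, for large $\chi$,
$$e_{\mathcal T}(t)\ge0.4\quad\text{for }t\ge0.99. \tag{25}$$

*Step 3: A sharp drop.* Fix $\delta\le10^{-3}$ and a bound on $|\mathcal T|$. We claim that for large $L$, uniformly in $R$ and $t$,
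$$e_{\mathcal T}(t)\le0.3\quad\Longrightarrow\quad e_{\mathcal T}((1-\delta)t)\le0.03. \tag{26}$$
For $i\in\mathcal N\cap\mathcal S$, add observations $o_i=\delta a_i+z_i$ with independent real standard Gaussian $z_i$. Define
$$Z=\sum_i\big[\delta z_i(\tilde a_i-a_i)-\delta^2(\tilde a_i-a_i)^2/2\big],\qquad Y=\log\langle e^Z\rangle,$$
where the bracket averages $\tilde A$ given $\mathbf y_{\mathcal T}$. Then $-EY=I(A;\mathbf o|\mathbf y_{\mathcal T})$.

We first show that $\mathrm{Var}\,Y=O(L)$. Write $Y=f_\delta-f_0$, where
$$f_\delta=\log\tilde E\exp\Big[Z-\sigma^{-2}\sum_{j\in\mathcal T}\Big\|\mathbf n_j+\sum_{i\in\mathcal S}(\theta_{ij}-\tilde\theta_{ij})\boldsymbol\phi_i\Big\|^2\Big]$$
and $\tilde E$ averages the variables with tildes under the prior. Deleting user $i$ from $\mathcal S$ changes $f_\delta$ by the information density $\eta_i$ between $(a_i,\boldsymbol\theta_i)$ and $(\mathbf y_{\mathcal T},\mathbf o)$.

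By Jensen's inequality, $\eta_i$ is at most minus the mean of the terms in the exponent that involve user $i$. This mean is taken under the prior of user $i$ and the posterior of the system without $i$. The residual of that system is distributed as the noise and is independent of user $i$. Expanding the square therefore gives
$$E\eta_i+E(\eta_i)_+^2=O\Big(\sum_{j\in\mathcal T}\beta_{ij}\Big).$$
Since $Ee^{-\eta_i}\le1$, we also have $E(\eta_i)_-^2\le2E[e^{-\eta_i}-1+\eta_i]\le2E\eta_i$.

Apply the Efron–Stein inequality [17], with one block for each user and one for the noise. The users contribute at most $\sum_iE\eta_i^2=O(L)$ by (2). The noise contributes $O(L)$ by the Gaussian Poincaré inequality, since the gradient is a fixed multiple of the posterior mean residual. The same argument applies to $f_0$, so $\mathrm{Var}\,Y=O(L)$.

Now suppose $e_{\mathcal T}(t)\le0.3$. Markov's inequality and (24) give $P(|A\triangle\tilde A|\le0.021K)\ge0.2$. With probability at least $0.1$, this set of $\tilde A$ thus has posterior mass at least $0.1$. Restrict the bracket to it and apply Jensen's inequality. The term linear in $\mathbf z$ is symmetric, so
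$$P(Y\ge-0.0105\,\delta^2K-3)\ge0.05.$$
Chebyshev's inequality gives $-EY\le0.0105\,\delta^2K+O(\sqrt L)$. By (4), the total MMSE of the activities in $\mathcal N\cap\mathcal S$ given $(\mathbf y_{\mathcal T},\mathbf o)$ is at most $0.021K+o(L)$.

The two conditional laws of $o_i$ are within $\delta$ in total variation. Hence $\mathbf o$ can be simulated if each user's activity and channels are revealed with probability $\delta$. Subtracting the revealed users leaves the network at load $(1-\delta)t$. Thus $(1-\delta)e_{\mathcal T}((1-\delta)t)\le0.021+o(1)$, which proves (26).

*Step 4: Conclusion.* Let $\mathcal T$ consist of the APs within distance $r+1$ of $0$. Let $t$ be the smallest of the loads $(1-\delta)^k$ with $e_{\mathcal T}(t)>0.3$. By (24)–(26), $t\in[1/2,0.992]$ and
$$e_{\mathcal T}(t)>0.3,\qquad e_{\mathcal T}((1-2\delta)t)\le0.03. \tag{27}$$
The translates of $\mathcal N$ contain a fraction $\pi/16+o(1)>0.19$ of the users. Monotonicity for the other users, and the comparison between error probability and MMSE, give
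$$P_r(t)-P_\infty(t-2\delta)\ge0.19(0.3-0.06)\lambda.$$
Apply this with a radius so large that $C/\sqrt{\delta r}\le\lambda/100$ in (10). This proves the second inequality of the property.

For the first, keep the given $r$ and use (27) with a smaller $\delta$, chosen below. For large $R$, there is an AP $v\notin\mathcal T$ within distance $r+2$ of $0$. Let $V$ be $\mathbf y_{\mathcal T}$ after deleting each user with probability $2\delta$. By (2) and (5),
$$I(\mathbf y_v;V|\mathbf y_{\mathcal T})\le I(\boldsymbol\theta_{\rm deleted};\mathbf y_{\mathcal T+v})\le C\delta|\mathcal T|L.$$
Apply Property 4 with $U=\mathbf y_{\mathcal T}$ and weight $\beta(r+3)^2$ on the remaining users of $\mathcal N$. After averaging,
$$e_{\mathcal T+v}(t)\le0.03+C\beta(r+3)^{-2}\big[(\delta|\mathcal T|)^{1/3}+L^{-1/4}\big].$$
This is at most $0.04$ for small $\delta$ and large $L$. Hence $P_r(t)-P_\infty(t)\ge0.19(0.3-0.08)\lambda>\lambda/30$. ∎

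**Remark 3:** The example uses a small $\lambda$ and a large $\alpha$. It does not assert that every lattice network has a jump, or that random AP locations give lower errors than regular ones.

## VII. Conclusion

In this paper, we have compared user-centric and centralized Bayes-optimal processing in planar cell-free networks whose user density is proportional to the pilot length. For bounded pilot energy and AP density, a radius of order $1/(\delta\epsilon^2)$ is $\epsilon$-optimal with a load margin $\delta$. For Poisson APs and long Gaussian pilots, a bounded radius is $\epsilon$-optimal with no margin throughout a fixed range of loads, and the centralized errors of large networks have no jump. A lattice example shows that both conclusions can fail for regular deployments. It remains open whether a radius polynomial in $1/\epsilon$ suffices at every load in Poisson networks, and when the optimal local estimates can be computed in time polynomial in $L$.
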